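\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bs}{\setminus}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{On the equivalence of LWF chain graphs and\\ their canonical Bayesian hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Javidian, Lu, Valtorta and Wang that an LWF chain graph and its canonical directed acyclic hypergraph have the same pairwise, local and global Markov properties and the same factorizing distributions. One lemma, which says when a pair of vertex sets is contained in a hyperedge, yields both the shadow of the hypergraph and its factors. No positivity or discreteness is assumed. The argument also accounts for a clique that the original proof overlooks.
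\end{abstract}

\section{Introduction}

A graphical model constrains a joint distribution in two ways: it prescribes conditional independences, and it prescribes a product form for the density. Chain graphs with the Lauritzen--Wermuth--Frydenberg (LWF) interpretation \cite{LW,Fry,Lau} do both, and they include Markov networks and Bayesian networks. Finer product forms can be recorded by structures that list their factors explicitly, such as the directed factor graphs of Frey \cite{Frey} and the \textit{Bayesian hypergraphs} of Javidian, Lu, Valtorta and Wang \cite{JLVW}.

The central result of \cite{JLVW} is that Bayesian hypergraphs generalize LWF chain graphs. To each chain graph it assigns a canonical hypergraph, and its Theorems 3 and 4 state that the two have the same Markov properties and the same factorization. These statements together form Theorem \ref{thm:main} below. The only earlier proof that we know is the one in \cite{JLVW}, which analyzes the construction three times. First it follows parents and neighbors through both phases of the construction. Then it argues, by contradiction and in two cases, that maximal hyperedges are maximal cliques of a moral graph. The converse calls for a third analysis, which is left to the reader and which in fact has an exception (Example \ref{ex:path}).

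We replace these three analyses by Lemma \ref{lem:pair}, which has a direct proof of a few lines. The simplification comes from describing everything that is \textit{contained} in a hyperedge, with no maximality requirement. Sets of two vertices then give the Markov properties, and maximal sets give the factorization. Some ingredients are borrowed. Intersecting heads is the step used in Case 2 of the proof of \cite[Theorem 4]{JLVW}, and the cancellation of a factor that involves only parents is observed in \cite[Remark 6]{JLVW}. Our description of the moral graph around a chain component is that of the closure graph in Studen\'y \cite{Stu}.

Sections \ref{sec:defns} and \ref{sec:props} contain the definitions, and Section \ref{sec:main} contains the entire proof of the main theorem. Section \ref{sec:relations} is a supplement on the implications among the Markov properties themselves. Section \ref{sec:end} concludes.

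\section{Terminology and concepts}\label{sec:defns}

\subsection{Graphs}

A graph $G$ has a finite vertex set $V$, and two distinct vertices are joined by at most one edge. If $u-v$, then $u$ and $v$ are \textit{neighbors}. If $u\to v$, then $u$ is a \textit{parent} of $v$ and $v$ is a \textit{child} of $u$. We write $bd(v)$ for the set of parents and neighbors of $v$, and $cl(v)=bd(v)\cup\{v\}$. A \textit{clique} is a nonempty set of pairwise neighbors, possibly a single vertex. The subgraph induced by $W$ is $G_W$.

Paths and cycles traverse directed edges only forwards. A \textit{chain graph} is a graph in which no cycle uses a directed edge. Its \textit{chain components} $\tau\in\cD$ are the connected components of its undirected part, and $pa(\tau)$ is the set of parents of vertices of $\tau$. The \textit{moral graph} $G^m$ results from joining any two vertices that lie in a common set $pa(\tau)$ and then forgetting all directions.

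A set $W$ is \textit{ancestral} if $bd(v)\subseteq W$ for all $v\in W$, and $ant(A)$ is the smallest ancestral set containing $A$. Finally, $nd(v)$ is the set of vertices that cannot be reached from $v$ by a path using at least one directed edge.

\subsection{Hypergraphs}

A \textit{directed hypergraph} $\cH$ on $V$ is a set of \textit{hyperedges} $h=(T(h),H(h))$, where the \textit{tail} $T(h)$ and the \textit{head} $H(h)$ are disjoint subsets of $V$. Hyperedges with empty head contribute neither adjacencies nor factors in \cite{JLVW}, so we omit them. The hypergraph $\cH_W$ on $W$ consists of the hyperedges whose head and tail both lie in $W$.

In $\cH$ we write $u-v$ if $u\ne v$ lie in a common head, and $u\to v$ if $u\in T(h)$ and $v\in H(h)$ for some $h$. If these two relations are those of a chain graph, then $\cH$ is a \textit{directed acyclic hypergraph} (DAH), and that chain graph is its \textit{shadow} $\partial(\cH)$. The chain components and the sets $pa$, $bd$, $cl$, $ant$, $nd$ of a DAH are defined from the two relations as above, so they are those of its shadow.

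\subsection{The canonical hypergraph of a chain graph}

The \textit{canonical LWF DAH} $\cH$ of a chain graph $G$ has the same vertices as $G$ and is built as follows \cite[Section 2.4]{JLVW}.

\begin{description}
\item[Phase I.] For each vertex $a$, form $(\{a\},K)$ for every $K$ that is maximal among the cliques consisting of children of $a$. Then form $(\emptyset,K)$ for every maximal clique $K$ of $G$ that lies in none of the heads just formed.
\item[Phase II.] For $B\subseteq V$, let $t(B)$ be the union of the tails of those Phase I hyperedges whose heads contain $B$. The hyperedges of $\cH$ are the pairs $(t(B),B)$, where $B$ is a nonempty intersection of one or more Phase I heads.
\end{description}

In \cite{JLVW}, Phase II is carried out one chain component at a time. The result is the same, since each Phase I head is a clique and so lies in one component.

\section{Markov properties and factorization}\label{sec:props}

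Let $P$ be a probability measure on $\cX=\prod_{v\in V}\cX_v$, and write $A\ind B\mid C$ for conditional independence of the corresponding groups of coordinates. Relative to a chain graph $G$, the measure $P$ is
\begin{itemize}
\item \textit{pairwise Markovian} if $v\ind u\mid nd(v)\bs\{u,v\}$ for all distinct non-adjacent $u,v$ with $u\in nd(v)$;
\item \textit{local Markovian} if $v\ind nd(v)\bs cl(v)\mid bd(v)$ for all $v$;
\item \textit{global Markovian} if $A\ind B\mid C$ for all disjoint $A,B,C$ such that every path from $A$ to $B$ in $(G_W)^m$ meets $C$, where $W=ant(A\cup B\cup C)$.
\end{itemize}
Relative to a DAH $\cH$ the definitions are the same, with $\partial(\cH_W)$ in place of $G_W$. The three properties are then called (HP), (HL) and (HG).

For a chain component $\tau$, define
\begin{align*}
\cC_\tau(G)&=\text{the set of maximal cliques of }(G_{\tau\cup pa(\tau)})^m,\\
\cC_\tau(\cH)&=\text{the set of maximal members of }\{T(h)\cup H(h): h\in\cH,\ H(h)\subseteq\tau\}.
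\end{align*}
The measure $P$ \textit{factorizes} according to $G$, or to $\cH$, if it has a density $f$ with respect to a product measure $\mu$ such that $f(x)=\prod_{\tau\in\cD}f(x_\tau\mid x_{pa(\tau)})$ and
\begin{equation}\label{eq:fact}
f(x_\tau\mid x_{pa(\tau)})=\frac{1}{Z_\tau(x_{pa(\tau)})}\prod_{K\in\cC_\tau}\psi_K(x_K),
\qquad
Z_\tau=\int_{\cX_\tau}\prod_{K\in\cC_\tau}\psi_K\,d\mu_\tau\in(0,\infty).
\end{equation}
Here the $\psi_K$ are non-negative functions, and $\cC_\tau$ is $\cC_\tau(G)$ or $\cC_\tau(\cH)$ respectively. For a DAH this property is called (HF). Formula \eqref{eq:fact} is Equation (8) of \cite{JLVW}, written as the quotient in Remark 6 there. Example \ref{ex:path} shows that the normalizer is needed.

\section{Comparison of a chain graph with its canonical hypergraph}\label{sec:main}

Throughout this section $G$ is a chain graph and $\cH$ is its canonical LWF DAH.

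\begin{definition}
A pair $(A,B)$ of vertex sets is \emph{complete} if $B$ is a clique of $G$ and $a\to b$ in $G$ for all $a\in A$ and $b\in B$. The set $A$ may be empty. The pair is \emph{contained} in a hyperedge $h$ if $A\subseteq T(h)$ and $B\subseteq H(h)$.
\end{definition}

\begin{lemma}\label{lem:pair}
A pair $(A,B)$ with $B\neq\emptyset$ is contained in a hyperedge of $\cH$ if and only if it is complete.
\end{lemma}

\begin{proof}
Phase I hyperedges are complete. So in a hyperedge $(t(B),B)$ of $\cH$, the set $B$ is a clique and each vertex of $t(B)$ points to all of $B$. Thus the hyperedge is complete, as is each pair with nonempty head that it contains.

Conversely, let $(A,B)$ be complete. The clique $B$ lies in a maximal clique, hence in a Phase I head. Let $B^*$ be the intersection of all Phase I heads containing $B$. Then $B\subseteq B^*$ and $(t(B^*),B^*)\in\cH$. Given $a\in A$, extend $B$ to a maximal clique $K$ of children of $a$. Phase I forms $(\{a\},K)$, and $B^*\subseteq K$, so $a\in t(B^*)$.
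\end{proof}

\begin{theorem}[{\cite[Theorems 3 and 4]{JLVW}}]\label{thm:main}
The hypergraph $\cH$ is a DAH with shadow $G$, and for every probability measure $P$:
\begin{enumerate}[(i)]
\item $P$ is pairwise (respectively local, global) Markovian relative to $G$ if and only if it is so relative to $\cH$;
\item $P$ factorizes according to $G$ if and only if it factorizes according to $\cH$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:pair}, applied to $(\{u\},\{v\})$ and $(\emptyset,\{u,v\})$, says that the relations $u\to v$ and $u-v$ are the same in $\cH$ as in $G$. Hence $\cH$ is a DAH with shadow $G$.

(i) The pairwise and local properties depend only on these relations. For the global property, let $W$ be ancestral. An edge of $G_W$ comes from a hyperedge whose head contains some $v\in W$, and that hyperedge lies in $cl(v)\subseteq W$. So $\partial(\cH_W)=G_W$, and the two global properties are the same condition.

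(ii) Fix $\tau\in\cD$ and let $\Gamma=(G_{\tau\cup pa(\tau)})^m$. Since $G$ is a chain graph, no vertex of $\tau$ has a child in $\tau\cup pa(\tau)$. Thus moralization joins all pairs in $pa(\tau)$ and adds no other edge, and every edge of $G$ between $pa(\tau)$ and $\tau$ points into $\tau$. The cliques of $\Gamma$ that meet $\tau$ are therefore the sets $A\cup B$ with $(A,B)$ complete and $B\subseteq\tau$. A head that meets $\tau$ lies in $\tau$, so taking maximal sets in Lemma \ref{lem:pair} gives
\begin{equation}\label{eq:cliques}
\cC_\tau(\cH)=\{K\in\cC_\tau(G):K\cap\tau\neq\emptyset\}.
\end{equation}
The only other possible member of $\cC_\tau(G)$ is $pa(\tau)$. Its factor does not depend on $x_\tau$ and is nonzero where $Z_\tau>0$, so it cancels from the quotient \eqref{eq:fact}. This turns a factorization according to $G$ into one according to $\cH$. For the converse, take that factor to be $1$.
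\end{proof}

The cancellation is pointwise, so the proof is the same whether \eqref{eq:fact} is required for all values of $x_{pa(\tau)}$ or for almost all of them. The next example shows that the extra clique does occur.

\begin{example}\label{ex:path}
Let $G$ be the familiar chain graph $a\to c-d\leftarrow b$, whose normalizer is also discussed in \cite[Section 4.2]{Frey}, and let $\tau=\{c,d\}$. Then
\[
\cC_\tau(\cH)=\{ac,cd,bd\},\qquad \cC_\tau(G)=\{ac,cd,bd,ab\}.
\]
So the bijection between these families asserted in the proof of \cite[Theorem 4]{JLVW} must be replaced by \eqref{eq:cliques}.

Equation (7) of \cite{JLVW} omits $Z_\tau$ for hypergraphs and is presented there as equivalent to Equation (8). It is not, and with that definition part (ii) would be false. Take variables with values in $\{0,1\}$, let $x_a,x_b$ be independent and uniform, and let $f(x_c,x_d\mid x_a,x_b)$ be proportional to $2^k$, where $k$ counts the edges of $G$ whose ends have equal values. This distribution factorizes according to $G$, with $Z_\tau=14$ if $x_a=x_b$ and $Z_\tau=13$ otherwise. The matrix
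\[
\big(f(0,0\mid x_a,x_b)\big)_{x_a,x_b}=\begin{pmatrix}8/14&4/13\\4/13&2/14\end{pmatrix}
\]
has rank two, whereas a product $\psi_{ac}\psi_{cd}\psi_{bd}$ would give rank at most one.
\end{example}

\section{Relations among the Markov properties}\label{sec:relations}

Theorem \ref{thm:main} does not use this section. We include it because \cite[Corollaries 1 and 2, Proposition 3]{JLVW} also compares the properties of a single DAH, partly by citing Frydenberg \cite{Fry}. The proof below is not a new method: it condenses the classical arguments of \cite{Fry} and of Pearl and Paz \cite{PP}; see also \cite[Chapter 3]{Lau} and \cite[Lemma 3.1]{Stu}.

Conditional independence is symmetric and obeys the following rules \cite[Section 3.1]{Lau}, in which juxtaposition denotes disjoint union. The statement $A\ind BD\mid C$ implies $A\ind D\mid C$ (\textit{decomposition}) and $A\ind B\mid DC$ (\textit{weak union}), and these two together imply it (\textit{contraction}). The \textit{intersection} property is the additional assumption that $A\ind B\mid DC$ and $A\ind D\mid BC$ imply $A\ind BD\mid C$.

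\begin{proposition}\label{prop:relations}
For every DAH, $\mathrm{(HF)}\Rightarrow\mathrm{(HG)}\Rightarrow\mathrm{(HL)}\Rightarrow\mathrm{(HP)}$. If $P$ has the intersection property, then the last three are equivalent.
\end{proposition}

\begin{proof}
Let $G$ be the shadow. The proof of Theorem \ref{thm:main}(i) applies to any DAH, so the Markov properties may be read in $G$. For disjoint $S,T\subseteq W$, abbreviate $S\ind T\mid W\bs(S\cup T)$ to $S\ind_W T$. Then (HG) follows from
\begin{equation}\label{eq:star}
S\ind_W T\quad\text{whenever $W$ is ancestral and no edge of $(G_W)^m$ joins $S$ to $T$.}
\end{equation}
Indeed, let $S$ be the set of vertices connected to $A$ in $(G_W)^m$ after deleting $C$, let $T=W\bs(S\cup C)$, and apply decomposition.

Assume (HF). Integrate out the components outside $W$, children before parents. What remains is the product of the factors in \eqref{eq:fact} over $\tau\subseteq W$. The variables of each factor are pairwise adjacent in $(G_W)^m$, so no factor involves both $S$ and $T$. The marginal density thus has the form $\phi(x_{W\bs T})\phi'(x_{W\bs S})$, which gives \eqref{eq:star}.

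The set $nd(v)$ is ancestral, contains $cl(v)$, and contains no child of $v$. So the neighbors of $v$ in $(G_{nd(v)})^m$ are exactly $bd(v)$, and (HG) implies (HL). Weak union then gives (HP).

Now assume (HP) and intersection. Merging one vertex at a time shows that $S\ind_W T$ holds as soon as $u\ind_W v$ for all $u\in S$ and $v\in T$. This gives (HL), and it reduces \eqref{eq:star} to $S=\{u\}$, $T=\{v\}$. Use induction on $|W|$, the empty case being vacuous. Choose a component $\tau\subseteq W$ with no child in $W$, so that $U=W\bs\tau$ is ancestral. Each $z\in\tau$ has $cl(z)\subseteq W\subseteq nd(z)$. Hence (HL), decomposition and weak union give
\[
z\ind_W w\qquad(z\in\tau,\ w\in W\bs cl(z)).
\]
We are done if $u$ or $v$ lies in $\tau$. Otherwise we may assume $u\notin pa(\tau)$, because $u$ and $v$ are not adjacent in $(G_W)^m$. Merging over $z\in\tau$ gives $u\ind\tau\mid U\bs\{u\}$. Since $(G_U)^m$ is a subgraph of $(G_W)^m$, induction gives $u\ind v\mid U\bs\{u,v\}$. Contraction and weak union now yield $u\ind_W v$.
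\end{proof}

\begin{remark}
Our $nd(v)$ is the usual one for chain graphs. Read literally, \cite{JLVW} excludes from $nd(v)$ only the vertices reached by paths all of whose edges are directed. Theorem \ref{thm:main} and its proof are unchanged under that reading. Proposition \ref{prop:relations} needs the usual one, since otherwise (HL) would require $v\ind u$ in $v\to w-u$.
\end{remark}

\section{Conclusion}\label{sec:end}

The comparison of a chain graph with its canonical hypergraph uses only one feature of the construction: the pairs contained in hyperedges are exactly the complete pairs. Any hypergraph with this feature satisfies Theorem \ref{thm:main}, by the same proof. In particular, one obtains the same statistical model by taking the maximal complete pairs of the chain graph as the hyperedges.

\begin{thebibliography}{9}

\bibitem{Frey}
Frey, B. J. (2003). Extending factor graphs so as to unify directed and undirected graphical models. \textit{Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence}. arXiv:1212.2486.

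\bibitem{Fry}
Frydenberg, M. (1990). The chain graph Markov property. \textit{Scand. J. Statist.} \textbf{17} 333--353.

\bibitem{JLVW}
Javidian, M. A., Lu, L., Valtorta, M. and Wang, Z. (2018). On a hypergraph probabilistic graphical model. arXiv:1811.08372. All numbering and comments refer to the version of November 2018.

\bibitem{Lau}
Lauritzen, S. L. (1996). \textit{Graphical Models}. Oxford: Clarendon Press.

\bibitem{LW}
Lauritzen, S. L. and Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. \textit{Ann. Statist.} \textbf{17} 31--57.

\bibitem{PP}
Pearl, J. and Paz, A. (1986). Graphoids: a graph-based logic for reasoning about relevancy relations. \textit{Proceedings of the 7th European Conference on Artificial Intelligence}.

\bibitem{Stu}
Studen\'y, M. (1998). Bayesian networks from the point of view of chain graphs. \textit{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence}. arXiv:1301.7414.

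\end{thebibliography}

\end{document}
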